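\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\GL}{\texttt{G-LEARN}}
\newcommand{\LL}{\texttt{L-LEARN}}
\newcommand{\AM}{\texttt{ALTERNATING-MARL}}

\title{Approximate Nash Equilibria via Mean-Field Subsampling:\\ A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator that steers a large population can often poll only a few of its members. Anand and Karmarkar model this as a cooperative Markov game in which a global agent sees $k$ of $n$ homogeneous local agents per step. Their main theorem states that alternating best responses learn an $\tilde O(1/\sqrt k)$-approximate Nash equilibrium from a number of samples independent of $n$. We give a short proof that needs only Hoeffding's bounds and the Bellman equation. It rests on one function, the optimal value of the $k$-agent subsystem averaged over all subsamples. The printed algorithm can stop at a pair that misses the claimed tolerance, so it needs a repair. After the repair we obtain the theorem with the same constants and a smaller sample complexity, which a variant makes polynomial in all parameters.
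\end{abstract}

\section{Introduction}

Dispatchers, marketplaces and grid operators make decisions that affect many participants while hearing from few of them. Anand and Karmarkar \cite{AK} study such systems with one \emph{global} agent and $n$ \emph{local} agents. At each step the global agent sees $k$ randomly chosen local agents, and each local agent sees its own state and the global state. Their algorithm \AM{} alternates a global update, \GL, with a local update, \LL. Their main result \cite[Theorem 4.8]{AK} says that it learns a $2\eta$-approximate Nash equilibrium, for an explicit $\eta=\tilde O(1/\sqrt k)$.

The proof in \cite{AK} is long. For the global agent, it combines a Lipschitz comparison of systems of different sizes, a concentration bound for empirical distributions, and the performance difference lemma. For the local agents, it builds two chained MDPs and invokes a PAC bound for episodic reinforcement learning. A potential-game argument joins the two parts.

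\textbf{Contributions.} We prove the theorem without any of these comparisons or reductions, and without using any lemma of \cite{AK}. The heart of the proof is that \emph{every} local policy, paired with the reply computed by \GL, is already an $\eta/2$-approximate equilibrium in the sense defined in \cite{AK} (Corollary~\ref{cor:g}). Alternation is needed only for a second requirement discussed there, that the local agents gain little by all changing their shared policy. A coupling argument handles this requirement. Theorem~\ref{thm:main} gives both guarantees.

\textbf{Corrections to the statement.} The theorem is false for the algorithm exactly as printed, because its stopping rule may discard the global agent's best response (Proposition~\ref{prop:stop}). Under the definition of equilibrium in \cite{AK}, one final call to \GL{} repairs it (Corollary~\ref{cor:printed}). To cover changes of the shared policy as well, we also replace \LL{} and the exit test. We measure such changes from an arbitrary fixed initial distribution, since no algorithm can control them from all initial states at once (Proposition~\ref{prop:all}).

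\textbf{Averaging over subsamples.} Let $W(s)$ be the optimal value of a $k$-agent subsystem, averaged over all $k$-subsets of the population in state $s$. An average of maxima is at least the maximum of the averages, so no global strategy earns more than $W$. The two differ by $O(\sqrt{\ln|\cA_g|/k})$, where $\cA_g$ is the global action set, because each sampled agent has influence $O(1/k)$. Hence the subsampled greedy policy earns almost $W$. We never compare the subsystem with the optimal $Q$-function of the full system.

\subsection{Related Work}

\textbf{Mean-field subsampling.} The subsampled value iteration and its execution with fresh samples are due to Anand and Qu \cite{AQ}, and were extended in \cite{AKQ,AHLW}. The model and the alternating scheme come from \cite{AK}, which contains the only earlier argument for the theorem that we know. These works go through Lipschitz bounds between systems of different sizes. The version used in \cite{AK} fails in general (Remark~\ref{rem:lip}). We use only bounded differences within a single system.

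\textbf{Sample averages and concentration.} Our upper bound is a dynamic form of the optimistic bias of sample average approximation \cite{MMW}. Our lower bound uses the martingale method of Maurey and McDiarmid \cite{Maurey,McD}; see \cite{SS} for sampling without replacement.

\textbf{Large games and potential games.} Small individual influence is the theme of Lipschitz games \cite{AS}. Our count of rounds is the improvement-path argument of Monderer and Shapley \cite{MS}, which \cite{AK} also uses. Proposition~\ref{prop:all} adapts the observation of Singh, Jaakkola and Jordan \cite{SJJ} that a memoryless policy may be unable to be optimal at all states simultaneously.

\textbf{Model-based learning.} Planning in an empirical model and transferring values by a simulation lemma are standard \cite{KS,AKY}. Wu et al.\ \cite{WZWX} estimate single-agent kernels in weakly coupled MDPs and obtain bounds polynomial in the population size. Here the population size drops out, because few agents can influence any given reward.

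\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides logarithmic factors in parameters other than $n$ and $\delta$, and logarithms in complexity bounds are read as at least $1$. We recall the model of \cite{AK}. A state is $s=(s_g,s_1,\dots,s_n)\in\cS_g\times\cS_l^n$, and the agents choose actions $a_g\in\cA_g$ and $a_i\in\cA_l$. The common reward is
\[
r(s,a)=r_g(s_g,a_g)+\frac1n\sum_{i\in[n]}r_l(s_i,s_g,a_i).
\]
The agents then move independently, with $s_g'\sim P_g(\cdot|s_g,a_g)$ and $s_i'\sim P_l(\cdot|s_i,s_g,a_i)$. Rewards are known. A \emph{sample} is one draw from a chosen row of $P_g$ or $P_l$.

\begin{assumption}
All state and action sets are finite. The rewards satisfy $0\le r_g\le\tilde r_g$ and $0\le r_l\le\tilde r_l$, and we put $\tilde r=\tilde r_g+\tilde r_l>0$.
\end{assumption}

\textbf{Policy classes.} At each step a fresh uniform $k$-subset $\Delta\subseteq[n]$ is drawn, and $s_\Delta$ lists its members' states in order of index. A global policy $\pi_g\in\Pi_g$ draws its action from $\pi_g(\cdot|s_g,s_\Delta)$. Under a shared local policy $\pi_\ell\in\Pi_\ell$, each agent $i$ independently draws its action from $\pi_\ell(\cdot|s_i,s_g)$. For a discount factor $\gamma\in(0,1)$, the value of a profile $\sigma$ is $V^\sigma(s)=\E[\sum_{t\ge0}\gamma^tr(s(t),a(t))\mid s(0)=s]$. We fix any initial distribution $\rho$ and write $J(\pi_g,\pi_\ell)=\E_{s\sim\rho}V^{\pi_g,\pi_\ell}(s)$.

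\textbf{Solution concepts.} The first notion below is Definition 2.4 of \cite{AK}, required at every initial state. The second is the two-player reading that \cite{AK} uses in its convergence argument.

\begin{definition}[$\epsilon$-approximate Nash equilibrium]\label{def:ne}
A pair $(\pi_g,\pi_\ell)$ is an \emph{$\epsilon$-NE} if, from every initial state, no single agent can raise the value by more than $\epsilon$ by changing its own policy.
\end{definition}

\begin{definition}[Two-player equilibrium]\label{def:two}
A pair $(\pi_g,\pi_\ell)$ is a \emph{two-player $\epsilon$-NE from $\rho$} if $J(\sigma_g,\pi_\ell)$ and $J(\pi_g,\sigma_\ell)$ are at most $J(\pi_g,\pi_\ell)+\epsilon$ for all $\sigma_g\in\Pi_g$ and $\sigma_\ell\in\Pi_\ell$.
\end{definition}

We measure errors in a unit $b$, in terms of which the tolerance $\eta$ of \cite[Theorem 4.8]{AK} is
\begin{equation}\label{eq:eta}
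\eta=2b\Big(\sqrt{\tfrac12\ln(2|\cS_l||\cA_g|\sqrt k)}+5\Big)\ge10b,
\qquad b=\frac{\tilde r}{(1-\gamma)^2\sqrt k}.
\end{equation}
All values lie in $[0,\tilde r/(1-\gamma)]$. For $k=1$ every pair is therefore an $\eta$-NE in both senses, so we assume $2\le k\le n$.

\section{Algorithmic Approach: Alternating MARL}

\subsection{Overview of Approach}

Each round computes the global reply to the current local policy, and then the best shared local reply to that global policy. The global reply is always kept. If the local reply gains at most $\eta$, the algorithm stops with the pair it held just before that reply. Thus the output always consists of a local policy and the global reply to that same policy.

\subsection{Algorithm Description}

Fix $\delta\in(0,1)$. Let $N=\lfloor\sqrt k\rfloor$, and let $T$ be any integer with $\gamma^T\le1/\sqrt k$.

\textbf{Offline Learning (I).} \GL{} is the routine of \cite{AQ,AK}. Given $\pi_\ell$, let $\bar r(y,s_g)$ and $\bar P(\cdot|y,s_g)$ be the averages of $r_l(y,s_g,a)$ and $P_l(\cdot|y,s_g,a)$ over $a\sim\pi_\ell(\cdot|y,s_g)$. The \emph{subsystem} is the MDP with $k$ local agents, all visible to the global agent. Its optimal $Q$-function solves
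\begin{equation}\label{eq:bellman}
Q(s_g,x,a)=r_g(s_g,a)+\frac1k\sum_{j\in[k]}\bar r(x_j,s_g)+\gamma\,\E\max_{a'}Q(s_g',x',a'),\qquad x\in\cS_l^k,
\end{equation}
where $s_g'\sim P_g(\cdot|s_g,a)$ and $x_j'\sim\bar P(\cdot|x_j,s_g)$ are independent. Since $Q$ is symmetric in $x$, its table may be indexed by tuples or by empirical distributions. There are $\prod_{j=1}^{|\cS_l|-1}\frac{k+j}{j}\le|\cS_l|k^{|\cS_l|}$ of the latter, so the table needs only
\[
L\le|\cS_g||\cA_g|\min\{|\cS_l|^k,\ |\cS_l|k^{|\cS_l|}\}
\]
entries. For each entry, \GL{} draws
\[
m=\Big\lceil\frac{k}{2(1-\gamma)^2}\ln\frac{4NL}{\delta}\Big\rceil
\]
fresh successors $(s_g',x')$. Replacing the expectation in \eqref{eq:bellman} by their average defines an operator $\hT$. \GL{} applies $\hT$ to the zero table $T$ times, and returns a greedy policy for the resulting table $\hat Q$.

\textbf{Offline Learning (II).} Our \LL{} works in an empirical model that is built once. The kernels $P_g$ and $P_l$ have $R=|\cS_g||\cA_g|+|\cS_g||\cS_l||\cA_l|$ rows in total. From each row we draw
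\[
m'=\Big\lceil\frac{|\cS_g|+|\cS_l|+\ln(2R/\delta)}{2\xi^2}\Big\rceil\text{ samples},\qquad\text{where }\xi=\frac{1-\gamma}{4k^{3/2}}.
\]
Let $\hat J$ denote $J$ computed with the empirical kernels. Given $\pi_g$, \LL{} returns a maximizer of the continuous function $\hat J(\pi_g,\cdot)$ on the compact set $\Pi_\ell$. This takes no further samples.

\textbf{Offline Learning (III).} Algorithm~\ref{alg} alternates the two updates.

\begin{algorithm}[h]
\caption{\AM, repaired}\label{alg}
\begin{algorithmic}
\STATE Build the empirical model, and let $\pi_g$ and $\pi_\ell$ be uniform.
\FOR{$t=1,\dots,N$}
\STATE $\pi_g\gets\GL(\pi_\ell)$
\STATE $\pi_\ell'\gets\LL(\pi_g)$
\STATE \textbf{if} $\hat J(\pi_g,\pi_\ell')\le\hat J(\pi_g,\pi_\ell)+\eta$ \textbf{then return} $(\pi_g,\pi_\ell)$
\STATE $\pi_\ell\gets\pi_\ell'$
\ENDFOR
\STATE \textbf{return} $(\pi_g,\pi_\ell)$
\end{algorithmic}
\end{algorithm}

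\section{Theoretical Guarantees and Analysis}

We start with \GL. Its \emph{Bellman noise} is $\zeta=\|\hat Q-Q\|_\infty$. In a \emph{small deviation} from $(\pi_g,\pi_\ell)$, the global agent and at most $n/\sqrt k$ local agents use arbitrary strategies, which may depend on the whole history of the system. The remaining agents follow $\pi_\ell$. Since $n/\sqrt k\ge1$, this includes every deviation by a single agent.

\begin{theorem}[Averaging bound]\label{thm:g}
Fix $\pi_\ell\in\Pi_\ell$, and let $\pi_g$ be greedy for a table with Bellman noise $\zeta$. For every small deviation $\sigma$ and every state $s$,
\[
V^\sigma(s)-V^{\pi_g,\pi_\ell}(s)\le b\Big(\sqrt{\tfrac12\ln|\cA_g|}+1\Big)+\frac{2\zeta}{1-\gamma}.
\]
\end{theorem}

\begin{lemma}[Bellman noise]\label{lem:noise}
A call to \GL{} has $\zeta\le2(1-\gamma)b$ with probability at least $1-\delta/(2N)$.
\end{lemma}

Both are proved in Appendix~\ref{app:g}. Together they bound the gain by $b(\sqrt{\frac12\ln|\cA_g|}+5)$, which is at most $\eta/2$ by \eqref{eq:eta}.

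\begin{corollary}\label{cor:g}
Fix any $\pi_\ell\in\Pi_\ell$. With probability at least $1-\delta/(2N)$, no small deviation from $(\GL(\pi_\ell),\pi_\ell)$ gains more than $\eta/2$ at any state. In particular, this pair is an $\eta/2$-NE.
\end{corollary}

\subsection{Guarantees on \LL}

\begin{theorem}[Uniform accuracy of the empirical model]\label{thm:l}
With probability at least $1-\delta/2$, we have $|\hat J(\pi_g,\pi_\ell)-J(\pi_g,\pi_\ell)|\le b$ for all $(\pi_g,\pi_\ell)\in\Pi_g\times\Pi_\ell$.
\end{theorem}

The proof is in Appendix~\ref{app:l}.

\subsection{Guarantees on \AM}

Theorem 4.8 of \cite{AK} asserts that, with probability at least $1-\delta$, a $2\eta$-NE is learned in $N_{\mathrm{steps}}=\tilde r\sqrt k/(1-\gamma)$ rounds with sample complexity
\begin{equation}\label{eq:AK}
\tilde O\Big(\frac{\|r_l\|_\infty^3|\cS_g|^2|\cA_g||\cA_l|}{(1-\gamma)^6}\min\big\{|\cS_l|^5k^{2|\cS_l|+4.5},\ k^{6.5}|\cS_l|^k\big\}\log\frac1\delta\Big).
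\end{equation}
Scaling the rewards down leaves the task unchanged but sends \eqref{eq:AK} and $N_{\mathrm{steps}}$ to zero. When comparing with them we therefore take $\|r_l\|_\infty\ge1$. Our own bounds do not depend on the scale.

\begin{theorem}[Learning a $2\eta$-approximate Nash equilibrium]\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg} passes its exit test within $\sqrt k\le N_{\mathrm{steps}}$ rounds, and its output is both
\begin{enumerate}
\item[(i)] an $\eta/2$-NE, and hence a $2\eta$-NE; and
\item[(ii)] a two-player $2\eta$-NE from $\rho$.
\end{enumerate}
Its sample complexity is
\begin{equation}\label{eq:ours}
\tilde O\Big(\frac{k^{3.5}L+k^3|\cS_g|^2|\cS_l|^2|\cA_g||\cA_l|}{(1-\gamma)^2}\log\frac1\delta\Big),
\end{equation}
which is at most \eqref{eq:AK}.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Part (i) uses only the last global update, so it also holds for the original loop.

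\begin{corollary}[The printed algorithm]\label{cor:printed}
Run Algorithm 3 of \cite{AK} as printed, with any local routine whose output lies in $\Pi_\ell$. Keep the returned local policy $\pi_\ell$, and replace the returned global policy by $\GL(\pi_\ell)$. With probability at least $1-\delta$, the result is an $\eta/2$-NE.
\end{corollary}

This is Corollary~\ref{cor:g}, applied conditionally on $\pi_\ell$. The repair costs one call to \GL, that is, $\tilde O(k^3L(1-\gamma)^{-2}\log\frac1\delta)$ samples.

\begin{corollary}[Polynomial sample complexity]\label{cor:poly}
Let \GL{} use the exact Bellman operator of the subsystem in the empirical model, in place of $\hT$. Then Theorem~\ref{thm:main} holds with the term $k^{3.5}L$ removed from \eqref{eq:ours}.
\end{corollary}

\section{Conclusion}

The averaged value of the subsystem certifies an approximate equilibrium. It bounds every small deviation from above, and the subsampled greedy policy nearly attains it. Together with one coupling and a count of rounds, this proves the theorem of \cite{AK} for the repaired algorithm. It also shows that the exponential factors in the original sample bound are unnecessary.

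\begin{thebibliography}{99}
\bibitem{AK} E. Anand and I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent RL via mean-field subsampling. arXiv:2603.03759, 2026.
\bibitem{AQ} E. Anand and G. Qu. Efficient reinforcement learning for global decision making in the presence of local agents at scale. arXiv:2403.00222, 2024.
\bibitem{AKQ} E. Anand, I. Karmarkar, and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. In \emph{NeurIPS}, 2025.
\bibitem{AHLW} E. Anand, R. Hoffmann, S. Liaw, and A. Wierman. Graphon mean-field subsampling for cooperative heterogeneous multi-agent reinforcement learning. arXiv:2602.16196, 2026.
\bibitem{MMW} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24:47--56, 1999.
\bibitem{Maurey} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris}, 288:679--681, 1979.
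\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{SS} H. Sambale and A. Sinulis. Concentration inequalities on the multislice and for sampling without replacement. arXiv:2010.16289, 2020.
\bibitem{AS} Y. Azrieli and E. Shmaya. Lipschitz games. \emph{Mathematics of Operations Research}, 38(2):350--357, 2013.
\bibitem{MS} D. Monderer and L. S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.
\bibitem{SJJ} S. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In \emph{ICML}, 1994.
\bibitem{KS} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.
\bibitem{AKY} A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{COLT}, 2020.
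\bibitem{WZWX} T. Wu, M. Zurek, W. Wang, and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\end{thebibliography}

\appendix
\bigskip\noindent\textbf{Outline of the Appendices.} Appendix~\ref{app:bg} collects the standard tools. Appendices~\ref{app:g}, \ref{app:l} and \ref{app:main} treat the global update, the local update and their alternation, and together contain the whole proof. Appendix~\ref{app:ex} gives the counterexamples, and Appendix~\ref{app:lim} states the limitations.

\section{Mathematical Background}\label{app:bg}

\textbf{Hoeffding's bounds} \cite{H}. If $X$ takes values in an interval of length $c$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. The mean of $m$ independent copies of $X$ exceeds $\E X$ by more than $u>0$ with probability at most $e^{-2mu^2/c^2}$.

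\textbf{Telescoping.} For any function $W$ on states and any profile $\sigma$ started at $s$,
\begin{equation}\label{eq:tel}
V^\sigma(s)-W(s)=\sum_{t\ge0}\gamma^t\,\E\big[r(s(t),a(t))+\gamma W(s(t+1))-W(s(t))\big].
\end{equation}

The next lemma is standard \cite{Maurey,McD}, and we include its proof.

\begin{lemma}\label{lem:max}
Let $f_1,\dots,f_M$ be functions of a uniform $k$-subset $\Delta\subseteq[n]$. Suppose that each changes by at most $c$ when one element of $\Delta$ is exchanged for another. Then $\E\max_j(f_j-\E f_j)\le c\sqrt{\frac k2\ln M}$.
\end{lemma}

\begin{proof}
Draw the elements $i_1,\dots,i_k$ of $\Delta$ in turn, and consider the martingale $\E[f_j\mid i_1,\dots,i_t]$. Fix $i_1,\dots,i_{t-1}$ and two possible values $u,v$ of $i_t$. Swapping the labels $u$ and $v$ carries the law of $\Delta$ given $i_t=u$ to its law given $i_t=v$, and changes $\Delta$ by at most one exchange. So, given the past, each increment lies in an interval of length $c$. Applying Hoeffding's first bound $k$ times gives $\E e^{\lambda(f_j-\E f_j)}\le e^{k\lambda^2c^2/8}$. By Jensen's inequality, for $\lambda>0$,
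\[
\E\max_j(f_j-\E f_j)\le\frac1\lambda\ln\sum_j\E e^{\lambda(f_j-\E f_j)}\le\frac{\ln M}\lambda+\frac{k\lambda c^2}8.
\]
Take the infimum over $\lambda$.
\end{proof}

\section{Optimality of the Global Agent Policy}\label{app:g}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Put $c=\tilde r/(k(1-\gamma))$ and $U=\max_aQ(\cdot,\cdot,a)$.

\emph{Step 1: one agent has little influence.} Changing one coordinate of $x$ changes $Q$, and hence $U$, by at most $c$. Indeed, the zero table has this property, and an application of \eqref{eq:bellman} preserves it: couple the two transitions so that the successors differ only in that coordinate, and the change is at most $\tilde r/k+\gamma c=c$. The property passes to $Q$, the limit of value iteration.

\emph{Step 2: average over subsamples.} For a state $s$ of the full system, define
\[
W(s)=\E_\Delta U(s_g,s_\Delta),\qquad \bar Q(s,a)=\E_\Delta Q(s_g,s_\Delta,a).
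\]
Suppose that the global agent plays $a$ and all local agents follow $\pi_\ell$. For each fixed $\Delta$, the pair $(s_g,s_\Delta)$ then moves as in the subsystem. Also, each agent belongs to $\Delta$ with probability $k/n$. Averaging \eqref{eq:bellman} over $\Delta$ therefore gives
\begin{equation}\label{eq:avg}
\E\big[r+\gamma W(s')\mid s,a\big]=\bar Q(s,a)\le W(s),
\end{equation}
where $r$ and $s'$ are the reward and the next state of the full system.

\emph{Step 3: no small deviation earns much more than $W$.} By Step 1, changing the state of one local agent changes $W$ by at most $ck/n$. Suppose that $d\le n/\sqrt k$ local agents deviate. Condition on the history and on the current actions of all deviators, including the global agent. Couple this step with the one in \eqref{eq:avg} so that the global agent and the other $n-d$ local agents behave identically. Then
\[
\E[r+\gamma W(s')]\le W(s)+\frac dn(\tilde r+\gamma ck)=W(s)+\frac{d\,\tilde r}{n(1-\gamma)}\le W(s)+(1-\gamma)b.
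\]
By \eqref{eq:tel}, $V^\sigma\le W+b$.

\emph{Step 4: the greedy policy earns almost $W$.} Fix $s$, and let $a_\Delta$ be the action of $\pi_g$ at $(s_g,s_\Delta)$. It is greedy for a table within $\zeta$ of $Q$, so
\[
U(s_g,s_\Delta)\le Q(s_g,s_\Delta,a_\Delta)+2\zeta
\le\bar Q(s,a_\Delta)+\max_a\big[Q(s_g,s_\Delta,a)-\bar Q(s,a)\big]+2\zeta.
\]
Average over $\Delta$. By Step 1, Lemma~\ref{lem:max} applies to the $|\cA_g|$ functions $\Delta\mapsto Q(s_g,s_\Delta,a)$, and so
\[
W(s)\le\E_\Delta\bar Q(s,a_\Delta)+c\sqrt{\tfrac k2\ln|\cA_g|}+2\zeta.
\]
Given $s$ and the global action, the reward and the transition do not depend on $\Delta$. By \eqref{eq:avg}, the first term on the right is thus $\E[r+\gamma W(s')\mid s]$ under $(\pi_g,\pi_\ell)$. Since $c\sqrt k=(1-\gamma)b$, identity \eqref{eq:tel} gives
\[
V^{\pi_g,\pi_\ell}\ge W-b\sqrt{\tfrac12\ln|\cA_g|}-\frac{2\zeta}{1-\gamma}.
\]
Subtract this from the bound in Step 3.
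\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Each entry of $\hT Q-Q$ is $\gamma$ times the error of a mean of $m$ independent copies of a variable in $[0,\tilde r/(1-\gamma)]$. By Hoeffding's second bound and a union bound,
\begin{equation}\label{eq:res}
\|\hT Q-Q\|_\infty\le\tilde r/\sqrt k
\end{equation}
except with probability $2Le^{-2m(1-\gamma)^2/k}\le\delta/(2N)$. As $\hT$ is a $\gamma$-contraction, the error $e_t$ after $t$ iterations then satisfies $e_{t+1}\le\gamma e_t+\tilde r/\sqrt k$, with $e_0\le\tilde r/(1-\gamma)$. Hence
\[
\zeta=e_T\le\frac{\tilde r(\gamma^T+1/\sqrt k)}{1-\gamma}\le2(1-\gamma)b.\qedhere
\]
\end{proof}

\section{Optimality of the Local Agent Policy}\label{app:l}

\begin{proof}[Proof of Theorem~\ref{thm:l}]
The total variation distance between a row $p$ and its estimate $\hat p$ is $\max_B(\hat p(B)-p(B))$, over at most $2^{|\cS_g|+|\cS_l|}$ sets $B$. So all rows are within $\xi$ of their estimates, except with probability $R\,2^{|\cS_g|+|\cS_l|}e^{-2m'\xi^2}\le\delta/2$. Assume this event, and fix a pair of policies and a time $t$.

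Let $I$ be an independent uniform element of $[n]$. The expected reward at time $t$ is unchanged if we replace the average local reward by that of agent $I$. Condition on $I$ and on the subsamples $\Delta_0,\dots,\Delta_t$, whose law is the same in both models. The set $G=\{I\}\cup\Delta_0\cup\dots\cup\Delta_t$ has at most $k(t+1)+1$ members. Up to time $t$, no local agent outside $G$ affects the global agent or any agent in $G$.

Run the global agent and the agents in $G$ in both models from the same initial state. As long as the two runs agree, give them the same actions, and couple each agent's transition so that it differs with probability at most $\xi$. There are at most $t(k(t+1)+2)\le2kt(t+1)$ such transitions before time $t$. The expected rewards at time $t$ therefore differ by at most $2kt(t+1)\xi\tilde r$. Summing over $t$ gives
\[
|\hat J-J|\le2k\xi\tilde r\sum_{t\ge0}t(t+1)\gamma^t=\frac{4k\xi\tilde r\gamma}{(1-\gamma)^3}\le b.\qedhere
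\]
\end{proof}

\section{Convergence of the Best-Response Dynamics}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each call to \GL{} uses fresh samples, so Corollary~\ref{cor:g} applies conditionally on the past. With probability at least $1-\delta$, its conclusion holds in all of the at most $N$ calls, and the conclusion of Theorem~\ref{thm:l} holds as well. Assume this event.

\emph{Termination.} Follow the true value $J$ of the current pair. A global update lowers it by at most $\eta/2$, because returning to the old global policy is a small deviation. If the exit test then fails, the local update raises it by more than $\eta-2b$. Such a round gains more than $\eta/2-2b\ge3b$ in total. After $N$ such rounds we would have $J>3bN\ge b\sqrt k>\tilde r/(1-\gamma)$, which is impossible. So the test is passed in some round.

\emph{Equilibrium.} At that point $\pi_g=\GL(\pi_\ell)$. Corollary~\ref{cor:g} gives (i), and also the condition on the global agent in (ii). For every $\sigma_\ell\in\Pi_\ell$,
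\[
J(\pi_g,\sigma_\ell)\le\hat J(\pi_g,\pi_\ell')+b\le\hat J(\pi_g,\pi_\ell)+\eta+b\le J(\pi_g,\pi_\ell)+\eta+2b.
\]
Since $2b\le\eta$, this completes (ii).

\emph{Samples.} The algorithm draws at most $N(k+1)mL+Rm'$ samples. As $\ln L\le\ln(|\cS_g||\cA_g|)+k\ln|\cS_l|$, we have $m=\tilde O(k^2(1-\gamma)^{-2}\log\frac1\delta)$. Also $R(|\cS_g|+|\cS_l|)\le4|\cS_g|^2|\cS_l|^2|\cA_g||\cA_l|$. These give \eqref{eq:ours}. The bound on $L$ and the inequality $|\cS_l|^2\le\min\{|\cS_l|^5,|\cS_l|^k\}$ show that both of its terms are at most \eqref{eq:AK}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Suppose that all rows are within $\xi$ of their estimates, as in Appendix~\ref{app:l}. For every $\pi_\ell$, the two transition kernels of the subsystem are then within $(k+1)\xi$ in total variation. Since $(k+1)\xi\tilde r/(1-\gamma)\le\tilde r/\sqrt k$, the new operator satisfies \eqref{eq:res}. The rest of the proof is unchanged, and only the $Rm'$ samples are drawn.
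\end{proof}

\section{Why the Corrections Are Needed}\label{app:ex}

Nothing in this appendix is used in the proof. Algorithm 3 of \cite{AK} starts from uniform policies and the value estimate $0$. It runs \GL{} with $T=\lceil\frac2{1-\gamma}\ln\frac{\tilde r\sqrt k}{(1-\gamma)^2}\rceil$. Whenever a new value estimate is within $2\eta$ of the previous one at every state, it stops and returns the \emph{old} policies.

\begin{proposition}\label{prop:stop}
For every large $k$, there is a game on which this algorithm always returns a pair that is not a $2\eta$-NE in the sense of either Definition~\ref{def:ne} or Definition~\ref{def:two}.
\end{proposition}

\begin{proof}
Take $\gamma=1/2$ and $\tilde r=2$. Give every agent one state and $M=4^T$ actions. Then $\eta\ge3\cdot2^{-T}$, and $\eta\to0$ as $k\to\infty$. So $\beta=\eta/(1-2^{-T})-1/M$ lies in $[2^{1-T},1)$ for large $k$. Let one global action have reward $\beta$, one local action have reward $1$, and all other actions have reward $0$.

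The first value estimate is $2(1-2^{-T})(\beta+1/M)=2\eta$, so the algorithm returns the uniform pair. By playing its rewarded action, the global agent gains
\[
2\beta(1-1/M)>2\beta-2/M\ge2\beta-2^{1-T}\beta+2/M>2\eta.
\]
The local agents together can gain $2(1-1/M)>1$. These inequalities are strict, so the zero rewards can be made slightly positive after lowering $\beta$ slightly.
\end{proof}

In this example the global gain only just exceeds $2\eta$, but the shared gain stays above $1$ while $\eta\to0$. Next, Definition D.1 of \cite{AK} measures shared deviations by a maximum over initial states. That requirement cannot be met.

\begin{proposition}\label{prop:all}
There are fixed rewards and kernels with the following property, for all $k\le n$ with $3\mid n$. Every pair $(\pi_g,\pi_\ell)$ has an initial state at which changing either $\pi_g$ or the shared policy $\pi_\ell$ gains at least $1/12$.
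\end{proposition}

\begin{proof}
Take $\gamma=1/2$, and give every agent the states $\{0,+,-\}$ and actions $\{+,-\}$. An agent in state $0$ moves to the state named by its action, and the other states are absorbing. Let $r_g=0$ and $r_l=\mathbf 1\{s_i=s_g\ne0\}$. Adding constants would make the rewards positive without changing any gain.

Choose a sign $z$ with $p=\pi_\ell(z|0,0)\le1/2$. Start $2n/3$ local agents in state $z$, and all other agents in state $0$. If the global agent first plays $z$ with probability $q$, the value is
\[
\tfrac23q+\tfrac13\big(qp+(1-q)(1-p)\big).
\]
Moving to $q=1$ gains $(1-q)(1+2p)/3$, which is at least $1/12$ if $q\le3/4$. Moving to $p=1$ gains $(1-p)(2q-1)/3$, which is at least $1/12$ if $q\ge3/4$.
\end{proof}

\begin{remark}\label{rem:lip}
Theorem B.18 of \cite{AK} implies that subsystems of different sizes have equal $Q$-values when their empirical distributions agree. This fails in a variant of the last game. Let $\pi_\ell$ be uniform, let the global agent move to the state named by its action at every step, and start all agents at $0$. The expected reward at time $1$ is $1/2$. At later times the optimal expected reward is $1$ with one local agent and $3/4$ with two. The two $Q$-values are thus $3/4$ and $5/8$.
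\end{remark}

\section{Limitations and Future Work}\label{app:lim}

Like Theorem 4.8 of \cite{AK}, our theorem counts samples and rounds, not running time. Our \LL{} solves a nonconvex planning problem, and we do not reproduce the running time claimed for the local routine in the appendix of \cite{AK}. An $\eta/2$-approximate maximizer would suffice, since $\eta+2b+\eta/2\le2\eta$, and part (i) of Theorem~\ref{thm:main} needs no local optimization. It would be useful to know when part (ii) can be reached efficiently. Finally, identity \eqref{eq:avg} relies on the local agents interacting only through the global agent. Models with direct interaction would need a further idea.

\end{document}
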